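\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}

\title{Exact Integrality Gap of Shared-Marginal Low-Rank Factors: Rounding Doubly Stochastic Graphs to Hard Co-Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much is lost when the factors of a doubly stochastic (DS) matrix $W=U\diag(g)^{-1}V^\top$ are required to be hard assignments. At full rank, Birkhoff's theorem shows that a linear cost loses nothing. At rank $r$, we prove that the worst-case loss over nonnegative costs is exactly a factor of $r$. The upper bound is entrywise: every DS matrix of nonnegative rank at most $r$ dominates $1/r$ times a mixture of hard co-clusterings with at most $r$ blocks. It holds for every sample size $n$ and for arbitrarily small latent masses, and repeated runs of an $O(nr^2)$-time rounding attain it within a factor $1+\varepsilon$. If $s$ additional blocks are allowed, the worst-case loss is $\Theta(1+r/(s+1))$. Lossless rounding can require $\lfloor3r/2\rfloor$ blocks, while $2r-1$ always suffice. When every latent mass is at least $N$, the same rounding has entrywise $\ell_1$ bias at most $2(r-1)/N$, and this order is optimal for $N\ge3r/2$.
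\end{abstract}

\section{Introduction}
\label{sec:intro}
Low-rank doubly stochastic (DS) matrices serve as learned similarity graphs in clustering~\cite{YangOja2012,Hu2026} and as structured couplings in optimal transport (OT)~\cite{Forrow2019,Scetbon2021}. In both settings the optimizer works with soft memberships, and the user often wants discrete labels. For unrestricted DS matrices and linear costs the distinction is harmless, because every DS matrix is a mixture of permutations~\cite{Birkhoff1946}. Permutations have full rank, so this argument is unavailable under a rank constraint.

We study the distinction on the factor polytope used by Hu~\cite{Hu2026},
\begin{equation}
\label{eq:polytope}
\begin{aligned}
\mathcal C_r=\{(U,V):\;&U,V\in\R_+^{n\times r},\ U\ones=V\ones=\ones,\\
&U^\top\ones=V^\top\ones\}.
\end{aligned}
\end{equation}
Write $u_j,v_j$ for the columns of the factors and $g=U^\top\ones$ for the latent masses. The induced graph is
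\begin{equation}
\label{eq:graph}
W(U,V)=\sum_{j:\,g_j>0}\frac{u_jv_j^\top}{g_j}.
\end{equation}
The vertices of $\mathcal C_r$ are its $0/1$ points. A vertex partitions the rows into sets $I_j$ and the columns into sets $L_j$ with $|I_j|=|L_j|$. Its graph equals $1/|I_j|$ on each nonempty \emph{block} $I_j\times L_j$ and vanishes elsewhere. We call such a matrix a \emph{hard co-clustering}.

Every feasible pair is thus a mixture of hard pairs. The map \eqref{eq:graph} is nonlinear, however, and the corresponding statement for graphs already fails for $n=3$ and $r=2$:
\[
U=V=\begin{pmatrix}1&0\\ \tfrac12&\tfrac12\\0&1\end{pmatrix},
\qquad
W=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.
\]
Only two hard co-clusterings with at most two blocks vanish where $W$ does, and both have central entry $1/2$.

This raises the question of how much better a soft factorization can be than every hard one. Let $\cD_r$ be the image of $\mathcal C_r$ under \eqref{eq:graph}, and let $\cH_k$ be the set of hard co-clusterings with at most $k$ blocks. For $k\ge r$, define the \emph{integrality gap} $\gamma(r,k)$ as the least $\gamma$ such that
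\begin{equation}
\label{eq:gap}
\min_{H\in\cH_k}\langle C,H\rangle\le\gamma\min_{W\in\cD_r}\langle C,W\rangle
\end{equation}
for all $n$ and all $C\in\R_+^{n\times n}$.

The contributions are the following four results.
\begin{itemize}[leftmargin=1.25em]
\item \textbf{The exact gap at equal rank.} Theorem~\ref{thm:gap} proves $\gamma(r,r)=r$ for every $r$. The upper bound comes from a single rounding distribution that does not depend on the cost.
\item \textbf{The tradeoff between blocks and cost.} Theorem~\ref{thm:tradeoff} determines $\gamma(r,r+s)$ up to an absolute constant for all $r$ and $s$.
\item \textbf{A linear overhead for lossless rounding.} Theorem~\ref{thm:lossless} gives a matrix in $\cD_r$ of order $\lfloor3r/2\rfloor$ for which every decomposition into hard co-clusterings uses a full permutation matrix.
\item \textbf{Small additive error for large masses.} Proposition~\ref{prop:additive} shows that the bias of the rounding decays inversely with the smallest latent mass.
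\end{itemize}

The factorization, the sparsity of transportation vertices, and cycle-based dependent rounding are existing tools. Our contribution is their analysis for the nonlinear map \eqref{eq:graph}, together with the matching instances. Section~\ref{sec:method} states the results and sketches the longer arguments. Section~\ref{sec:instances} proves the lower bounds, and the appendices complete the upper bounds.

\section{Related Work}
\label{sec:related}
\subsection{Low-rank doubly stochastic models}
Yang and Oja cluster with the one-factor case $U=V$ of \eqref{eq:graph}~\cite{YangOja2012}. Two factors with a common marginal appear in the theory of nonnegative rank~\cite{CohenRothblum1993} and in low-rank OT~\cite{Forrow2019,Scetbon2021}. Recent work optimizes over \eqref{eq:polytope} by Riemannian methods~\cite{Jawanpuria2026} and by mirror descent with an exact KL projection~\cite{Hu2026}. The latter method extracts labels by applying $k$-means to one factor. It does not bound the effect of discretization on an objective.

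\subsection{Hard and soft low-rank transport}
The two formulations are known to agree in special cases. Transporting a point set to itself under the squared Euclidean cost recovers $k$-means~\cite{ScetbonCuturi2022}. Hierarchical refinement fixes uniform latent masses and uses the resulting hard optimal factors at rank two~\cite{Halmos2025}.

The closest work is that of Schmidt, Halmos, and Raphael~\cite{Schmidt2026}. They introduce the problem on the left of \eqref{eq:gap} and prove constant-factor guarantees for metric and kernel costs, measured against the \emph{hard} optimum. They also observe that soft optima can be taken nearly hard, since a transportation vertex has at most $n+r-1$ positive entries. Our instances show that a single fractional row in each factor can change the optimal value by a factor arbitrarily close to $r$. We know of no earlier bound on $\gamma(r,k)$ for general costs. Table~\ref{tab:position} summarizes the comparison.

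\begin{table}[t]
\centering
\caption{Comparisons between hard and soft factors.}
\label{tab:position}
\small
\begin{tabular}{p{1.3cm}p{3.2cm}p{2.9cm}}
\toprule
Source & Setting & Conclusion\\
\midrule
\cite{ScetbonCuturi2022} & squared Euclidean self-transport & no gap\\
\cite{Halmos2025} & rank two, equal integer masses & no gap\\
\cite{Schmidt2026} & learned masses & few fractional rows\\
This work & learned masses, $C\ge0$ & gap exactly $r$\\
This work & $s$ additional blocks & $\Theta(1+r/(s+1))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dependent rounding and integrality gaps}
Lemma~\ref{lem:round} is the dependent rounding of Gandhi, Khuller, Parthasarathy, and Srinivasan~\cite{GKPS2006}, which builds on pipage rounding~\cite{Ageev2004}, applied to the flow network of \eqref{eq:polytope}. Expressing a gap through domination of a mixture of integer solutions follows Carr and Vempala~\cite{CarrVempala2002}. Breitung, Gervens, and Grohe study integrality gaps for a different nonlinear transport problem, graph alignment without a rank constraint~\cite{Breitung2026}. One of their lower bounds also spreads a unit of mass over many branches, as our star instances do.

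\section{Proposed Method}
\label{sec:method}
Matrix inequalities are entrywise, $\|\cdot\|_1$ is the sum of absolute entries, and $x_+=\max\{x,0\}$. Components of zero mass are omitted from all sums.

\subsection{Graph sets and sparse factors}
The set $\cD_r$ consists exactly of the DS matrices of nonnegative rank at most $r$. Indeed, if $W=\sum_jp_jq_j^\top$ is DS with $p_j,q_j\ge0$, take $u_j=(\ones^\top q_j)p_j$ and $v_j=(\ones^\top p_j)q_j$. A constant cost shows that $\gamma(r,k)\ge1$. Adding a constant to all entries of $C$ shifts all DS costs equally. Separation by a hyperplane therefore gives
\begin{equation}
\label{eq:gap-one}
\gamma(r,k)=1\iff\cD_r\subseteq\conv\cH_k\ \text{ for all }n.
\end{equation}

Let $d_i$ be the number of positive entries in row $i$ of a factor. We call the factor \emph{sparse} if
\begin{equation}
\label{eq:sparse}
\sum_{i=1}^n(d_i-1)\le r-1.
\end{equation}

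\begin{lemma}[Reduction to sparse factors]
\label{lem:sparse}
For every $(U,V)\in\mathcal C_r$ there is a random pair $(U',V')\in\mathcal C_r$ of sparse factors with the same latent masses and $\E\,W(U',V')=W(U,V)$.
\end{lemma}

\begin{proof}
Suppose that the bipartite support graph of $U$ contains a cycle. Add and subtract an amount $\xi$ alternately along it. Let $\xi$ take its two extreme feasible values, with probabilities chosen so that $\E\xi=0$. Row and column sums are preserved, and a positive entry disappears. The process ends at a forest, which has at most $n+r-1$ edges. This gives a sparse $U'$ with $\E U'=U$. Treat $V$ independently in the same way. For fixed $g$, the map \eqref{eq:graph} is bilinear.
\end{proof}

\subsection{Mass-controlled rounding}
Represent $(U,V)$ as a flow. Each row index $i$ supplies one unit and each column index $l$ absorbs one unit. Component $j$ has two nodes $j^-,j^+$ and arcs
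\[
i\xrightarrow{\;U_{ij}\;}j^-\xrightarrow{\;g_j\;}j^+\xrightarrow{\;V_{lj}\;}l.
\]
All supplies are integers, so no node meets exactly one arc with nonintegral flow. If such arcs exist, they therefore contain a simple undirected cycle. A \emph{rounding step} pushes an amount $\xi$ around this cycle. The variable $\xi$ has mean zero and takes two values: the first positive and the first negative amount at which an arc of the cycle becomes integral.

\begin{lemma}[Dependent rounding]
\label{lem:round}
Repeated rounding steps turn any $(U,V)\in\mathcal C_r$ into a random $0/1$ pair $(X,Y)\in\mathcal C_r$. Its block sizes $m=X^\top\ones$ satisfy $m_j\in\{\lfloor g_j\rfloor,\lceil g_j\rceil\}$, and
\begin{gather}
\E X=U,\qquad \E Y=V,\label{eq:means}\\
\E[X_{ij}m_j]\ge U_{ij}g_j,\qquad \E[Y_{lj}m_j]\ge V_{lj}g_j.\label{eq:corr}
\end{gather}
\end{lemma}

\begin{proof}
Integral arcs never change, and each step creates another one. Each arc value is a martingale that stays between its initial floor and ceiling. This proves everything except \eqref{eq:corr}. If the arcs $i\to j^-$ and $j^-\to j^+$ both lie on the cycle, they are its two arcs at $j^-$ and receive the same increment. The conditional mean of their product then increases by $\E\xi^2$. Otherwise at most one of them moves, and that mean is unchanged. The same argument applies at $j^+$.
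\end{proof}

In particular, \eqref{eq:means} confirms that the vertices of $\mathcal C_r$ are its $0/1$ points. The next lemma controls the random denominators in $W(X,Y)$. We set $Y_{lj}/m_j=0$ when $m_j=0$.

\begin{lemma}[Denominator estimates]
\label{lem:denominator}
For every component with $g_j>0$, all $i,l$, and every $\tau>0$,
\begin{align}
\E\Big[\frac{Y_{lj}}{m_j}\Big]&\le\frac98\,\frac{V_{lj}}{g_j},\label{eq:nine}\\
\E\Big[X_{ij}\Big(\tau-\frac{U_{ij}m_j}{g_j}\Big)_+\Big]&\le\frac{\tau^2}{4}.\label{eq:deficit}
\end{align}
\end{lemma}

\begin{proof}
Write $g_j=M+\theta$ with $M$ an integer and $0\le\theta<1$, and put $u=U_{ij}$. If $M=0$, a nonempty block has $m_j=1>g_j$. The two left sides are then at most $V_{lj}/g_j$ and $u(\tau-u)_+\le\tau^2/4$.

Let $M\ge1$. By \eqref{eq:corr}, conditionally on $X_{ij}=1$ or on $Y_{lj}=1$, the event $m_j=M+1$ has probability at least $\theta$. Hence
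\begin{align*}
\E\Big[\frac{Y_{lj}}{m_j}\Big]
&\le V_{lj}\Big(\frac{1-\theta}{M}+\frac{\theta}{M+1}\Big)\\
&=\frac{V_{lj}}{g_j}\Big(1+\frac{\theta(1-\theta)}{M(M+1)}\Big),
\end{align*}
which gives \eqref{eq:nine}. Likewise, the left side of \eqref{eq:deficit} is at most
\[
(1-\theta)u\Big(\tau-\frac{uM}{g_j}\Big)_+
+\theta u\Big(\tau-\frac{u(M+1)}{g_j}\Big)_+.
\]
If the second bracket is positive, so is the first, and the sum equals $u(\tau-u)\le\tau^2/4$. Otherwise, maximizing the first term over $u$ bounds the sum by $(1-\theta)(1+\theta/M)\tau^2/4\le\tau^2/4$.
\end{proof}

\begin{algorithm}[t]
\caption{Shared-Marginal Rounding}
\label{alg:round}
\begin{algorithmic}[1]
\Require $(U,V)\in\mathcal C_r$.
\State Replace $(U,V)$ by the sparse pair of Lemma~\ref{lem:sparse}.
\While{some arc has nonintegral flow}
\State Perform a rounding step.
\EndWhile
\State Return the $0/1$ pair $(X,Y)$, representing $H=W(X,Y)$.
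\end{algorithmic}
\end{algorithm}

\subsection{Exact gap at equal rank}
The expected cost of Algorithm~\ref{alg:round} is not within any bounded factor of the input cost. Two memberships of size $t$ may be forced to occur together, so that an entry of order $t^2$ in $W$ has order $t$ in $\E H$. We correct this by giving less weight to outcomes that select small memberships.

\begin{theorem}[Exact integrality gap]
\label{thm:gap}
Let $W=W(U,V)$ with $(U,V)\in\mathcal C_r$, and let $H$ be the output of Algorithm~\ref{alg:round}. On the same probability space there is a weight $\rho$ such that
\begin{equation}
\label{eq:weight}
0\le\rho\le\frac2r,\qquad \E\rho\ge\frac1r,\qquad \E[\rho H]\le W.
\end{equation}
Hence $\bar H=\E[\rho H]/\E\rho$ lies in $\conv\cH_r$ and satisfies $\bar H\le rW$. The factor is optimal:
\[
\gamma(r,r)=r\qquad\text{for every }r\ge1.
\]
\end{theorem}

\emph{Proof sketch.}
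Domination holds if $\rho\le U_{ij}m_j/g_j$ for every selected membership. By \eqref{eq:nine}, the condition $\rho\le\frac89U_{ij}$ may be used instead. Start from the weight $\tau=2/r$, which meets the second condition for all large memberships. By \eqref{eq:deficit}, imposing the first condition for one small membership lowers the expected weight by at most $\tau^2/4$. Sparsity leaves at most $r$ small memberships, and $\tau-r\tau^2/4=1/r$. The count fails only if two rows consist entirely of small memberships, and in that case their unit sums give a stronger estimate. Appendix~\ref{app:gap} contains the full upper-bound proof, and Proposition~\ref{prop:stars} gives the lower bound.

\begin{corollary}[Sampling guarantee]
\label{cor:sampling}
For every $C\ge0$ and $\varepsilon>0$, Algorithm~\ref{alg:round} returns $H$ with $\langle C,H\rangle\le(1+\varepsilon)r\langle C,W\rangle$ with probability at least $\varepsilon/(2+2\varepsilon)$.
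\end{corollary}

\begin{proof}
By \eqref{eq:weight}, the failure event contributes at most $1/((1+\varepsilon)r)$ to $\E\rho$. The success event thus contributes at least $\varepsilon/((1+\varepsilon)r)$. Now use $\rho\le2/r$.
\end{proof}

\subsection{Rounding with additional blocks}
Additional blocks allow a row with a small membership to be placed in a block of its own.

\begin{theorem}[Block--cost tradeoff]
\label{thm:tradeoff}
For all integers $r,s\ge1$,
\begin{equation}
\label{eq:tradeoff}
\frac12\Big\lfloor\frac{r}{2s}\Big\rfloor
\le\gamma(r,r+s)\le\frac98\Big(\frac{r-1}{s+1}+2\Big).
\end{equation}
Together with $\gamma\ge1$ and Theorem~\ref{thm:gap}, this gives $\gamma(r,r+s)=\Theta(1+r/(s+1))$ uniformly in $r\ge1$ and $s\ge0$.
\end{theorem}

\emph{Proof sketch.}
Before rounding, detach randomly chosen memberships into new single-row components. This leaves $W$ unchanged. A membership of size $u$ stays attached with probability $O(ur/s)$, which supplies the factor $u$ missing from \eqref{eq:nine}. The expected detached mass is at most $(s+1)/2$, so with probability at least $1/2$ at most $s$ new components become blocks. See Appendix~\ref{app:tradeoff} and Proposition~\ref{prop:stars}.

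\begin{theorem}[Lossless rounding]
\label{thm:lossless}
For every $r\ge2$ and $n=\lfloor3r/2\rfloor$, some $W\in\cD_r$ lies outside $\conv\cH_{n-1}$. For every $n$ and $r$, we have $\cD_r\subseteq\conv\cH_{2r-1}$. Thus the least $k$ with $\gamma(r,k)=1$ satisfies
\[
\lfloor3r/2\rfloor\le k\le2r-1.
\]
\end{theorem}

\begin{proof}
The first assertion is proved in Section~\ref{sec:cycle}. The second is an elementary consequence of sparsity. By Lemma~\ref{lem:sparse} we may assume \eqref{eq:sparse}. Then $U$, and hence $W$, has at most $2r-1$ distinct rows. Let $X$ be the $0/1$ matrix that groups equal rows of $W$. We have $W=W(X,W^\top X)$, and this pair has integer masses. Lemma~\ref{lem:round} changes only its second factor, in which the graph is linear, so the rounded graph has mean $W$. The last assertion follows from \eqref{eq:gap-one}.
\end{proof}

\subsection{Large latent masses and metric costs}
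When all components are large, the gap is carried by entries of small total mass.

\begin{proposition}[Additive error]
\label{prop:additive}
Let $N\ge1$ be an integer. If every nonzero latent mass is at least $N$, the output of Algorithm~\ref{alg:round} satisfies
\[
\|\E H-W\|_1\le\frac{2(r-1)}{N}.
\]
For $r\ge2$ and $N\ge3r/2$, some $W$ with this mass bound has distance at least $\lfloor r/2\rfloor/(6N)$ from $\conv\cH_r$.
\end{proposition}

The proof is in Appendix~\ref{app:additive}. For the probability coupling $W/n$, bounded costs, and masses of order $n/r$, the expected change in cost is $O(r^2/n^2)$. This is the square of the order $r/n$ of the proportion of fractional rows allowed by \eqref{eq:sparse}.

\begin{remark}[Metric costs]
\label{rem:metric}
If $C$ is the matrix of distances between two point sets, then $C_{il}\le C_{il'}+C_{i'l'}+C_{i'l}$. Average over $i'$ and $l'$ with the weights $\bar u_j=u_j/g_j$ and $\bar v_j=v_j/g_j$. The cost of block $j$ is then at most
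\[
X_{\cdot j}^\top C\bar v_j+m_j\bar u_j^\top C\bar v_j+\bar u_j^\top CY_{\cdot j},
\]
whose mean is $3u_j^\top Cv_j/g_j$. Hence $\E\langle C,H\rangle\le3\langle C,W\rangle$. A gap that grows with $r$ requires nonmetric costs.
\end{remark}

\subsection{Complexity}
In Lemma~\ref{lem:sparse}, process the rows one at a time and keep the support of the processed fractional rows acyclic. After a row is added, this graph has $O(r)$ nodes and edges, so a cycle step costs $O(r)$ operations. There are at most $nr$ steps per factor. The resulting flow has $O(r)$ nonintegral arcs and is rounded in $O(r^2)$ operations. Algorithm~\ref{alg:round} therefore takes $O(nr^2)$ arithmetic operations, the same order as one Hessian evaluation in~\cite{Hu2026}. It does not form $W$, read $C$, or compute $\rho$.

\section{Extremal Instances}
\label{sec:instances}
\subsection{Counting blocks}
A row index is \emph{private} to component $j$ if $U_{ij}=1$, and a column index is private if $V_{lj}=1$. In every instance below, each component has $N\ge1$ private rows and $N$ private columns. Its support contains at most one further row and one further column. A block \emph{meets} a component if it contains one of that component's private rows or columns.

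\begin{lemma}[Separation of components]
\label{lem:separate}
In such an instance, let $H$ be a hard co-clustering whose support is contained in that of $W$. Then every block of $H$ meets at most one component.
\end{lemma}

\begin{proof}
A private row and a private column of different components index a zero of $W$, so they cannot share a block. A block with private rows of two components has at least two columns. Both columns lie in the supports of both components, although each component has at most one nonprivate column. The case of two private columns is symmetric.
\end{proof}

\subsection{Stars}
\label{sec:stars}
A \emph{$K$-star} has $K\ge2$ components and one center index $z$. Each component has $N$ private indices, the center has membership $1/K$ in every component, and $U=V$. Thus
\begin{equation}
\label{eq:center}
W_{zz}=K\,\frac{K^{-2}}{N+1/K}=\frac1{KN+1}.
\end{equation}

\begin{proposition}[Star lower bound]
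\label{prop:stars}
If $K\ge2$, $G>s\ge0$, and $GK\le r$, then $\gamma(r,r+s)\ge K(1-s/G)$.
\end{proposition}

\begin{proof}
Let $W$ be the direct sum of $G$ such stars and $r-GK$ isolated components, each with $N$ private indices. Assign cost $1$ to the $G$ entries $(z,z)$, cost $0$ to the rest of the support of $W$, and cost $nG$ outside that support. By \eqref{eq:center}, $\langle C,W\rangle=G/(KN+1)$.

Let $H\in\cH_{r+s}$. Its positive entries are at least $1/n$, so its cost is at least $G$ if it leaves the support of $W$. Otherwise each block lies within one star or one isolated component. By Lemma~\ref{lem:separate}, each star uses at least $K$ blocks, and each isolated component uses at least one. Hence at least $G-s$ stars use exactly $K$ blocks.

In such a star, every block contains all $N$ private rows and all $N$ private columns of one component. Blocks are square, so row $z$ and column $z$ lie in the same block, and $H_{zz}=1/(N+1)$. In all cases,
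\begin{equation}
\label{eq:star-ratio}
\frac{\langle C,H\rangle}{\langle C,W\rangle}\ge\frac{G-s}{G}\cdot\frac{KN+1}{N+1}.
\end{equation}
Let $N\to\infty$.
\end{proof}

The choice $(G,K,s)=(1,r,0)$ proves the lower bound in Theorem~\ref{thm:gap}. The choice $G=2s$ and $K=\lfloor r/(2s)\rfloor$ proves the lower bound in Theorem~\ref{thm:tradeoff}. When $K<2$, both bounds follow from $\gamma\ge1$.

\subsection{An alternating cycle}
\label{sec:cycle}
We now prove the first assertion of Theorem~\ref{thm:lossless}. For $r\in\{2,3\}$, it follows from \eqref{eq:star-ratio} with $G=N=1$, $K=r$, and $s=0$.

Let $h=\lfloor r/2\rfloor\ge2$, $n=r+h$, and $t=1/(hn)$. Take components $A_a,B_a$ for $a\in\mathbb Z/h\mathbb Z$, and one isolated component if $r$ is odd. Each has one private row and one private column, which we denote by the name of the component. Add rows $x_a$ and columns $y_a$ with memberships
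\begin{align*}
x_a&:\quad t\text{ in }A_a,\quad 1-t\text{ in }B_a,\\
y_a&:\quad t\text{ in }A_a,\quad 1-t\text{ in }B_{a-1}.
\end{align*}
Both factors give mass $1+t$ to $A_a$ and $2-t$ to $B_a$, so they define $W\in\cD_r$. Apart from the isolated entry, its support is the disjoint union of the sets $\{A_a,x_a\}\times\{A_a,y_a\}$ and $\{B_a,x_a\}\times\{B_a,y_{a+1}\}$.

Let $H$ be any DS matrix supported there. Comparing each private row sum with the corresponding column sum gives
\begin{align*}
H(x_a,A_a)&=H(A_a,y_a),\\
H(x_a,B_a)&=H(B_a,y_{a+1}).
\end{align*}
Put $\alpha_a=H(x_a,A_a)+H(x_a,y_a)$. Column $y_{a+1}$ then has sum $\alpha_{a+1}+(1-\alpha_a)$. All $\alpha_a$ therefore equal a common value $\alpha(H)\in[0,1]$, which is linear in $H$.

Suppose that $H$ is hard, $\alpha(H)>0$, and $H(x_a,y_a)=0$ for every $a$. Then $(x_a,A_a)$ and $(A_a,y_a)$ are positive entries. They lie in different blocks, since a common block would contain $(x_a,y_a)$. Each $A_a$ is thus met by two blocks, and Lemma~\ref{lem:separate} shows that $H$ has at least $r+h=n$ blocks.

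Consequently every $H\in\cH_{n-1}$ on this support satisfies the linear inequality
\[
\sum_aH(x_a,y_a)\ge\frac{\alpha(H)}{n}.
\]
For $W$, the left side is $ht^2/(1+t)$ and the right side is $t/n=ht^2$, so the inequality fails. Every matrix in a convex decomposition of $W$ vanishes where $W$ does. Hence $W\notin\conv\cH_{n-1}$. \hfill$\square$

\section{Discussion}
\label{sec:discussion}
The gap is caused by noninteger latent masses. When $g$ is integral, the factors can be rounded independently with $g$ fixed, and bilinearity makes the rounding lossless. Learning $g$ removes this guarantee. Distinct factors are not needed for the effect: the stars have $U=V$, so the lower bounds of Theorems~\ref{thm:gap} and~\ref{thm:tradeoff} also apply to the one-factor model of~\cite{YangOja2012}.

The results concern linear costs, as in low-rank OT and cut-type clustering objectives. Entrywise domination does not give a multiplicative guarantee for the squared fitting loss of~\cite{Hu2026}, and we make no claim about label accuracy on data. For metric costs, Remark~\ref{rem:metric} converts a guarantee against the hard optimum, such as those in~\cite{Schmidt2026}, into one against the soft optimum at the price of a factor of three.

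Two constants remain undetermined. For $1\ll s\ll r$, the bounds in \eqref{eq:tradeoff} differ by a factor of about $9/2$. Theorem~\ref{thm:lossless} locates the lossless threshold only within a factor of $4/3$, although it gives the exact value $3$ when $r=2$.

\section{Conclusion}
\label{sec:conclusion}
The shared-marginal polytope has integral vertices, but the graphs of those vertices do not generate all graphs of the model. For nonnegative linear costs, restricting to them loses exactly a factor of $r$ in the worst case. Adding a constant fraction of $r$ blocks reduces the loss to a constant. Removing the loss entirely takes between $\lfloor r/2\rfloor$ and $r-1$ additional blocks.

\appendices
\section{Proof of the exact integrality gap theorem}
\label{app:gap}
\begin{proof}[Proof of \eqref{eq:weight} in Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:sparse}, it suffices to prove \eqref{eq:weight} conditionally on the sparse pair and then average. Assume therefore that $U$ and $V$ are sparse.

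\textbf{Step 1: a criterion for domination.}
Let $\rho\ge0$. Suppose that to each positive entry $(i,j)$ of $U$ we have assigned one of the following two conditions, and that it holds in every outcome with $X_{ij}=1$:
\[
\text{(A)}\quad\rho\le\frac{U_{ij}m_j}{g_j},
\qquad\qquad
\text{(B)}\quad\rho\le\frac89U_{ij}.
\]
Then, for every $l$,
\[
\E\Big[\rho\,\frac{X_{ij}Y_{lj}}{m_j}\Big]\le\frac{U_{ij}V_{lj}}{g_j}.
\]
This follows from \eqref{eq:means} under (A) and from \eqref{eq:nine} under (B). It also holds when $U_{ij}=0$, because then $X_{ij}=0$. Summing over $j$ gives $\E[\rho H]\le W$.

For Steps 2 and 3, let $r\ge3$ and $b=9/(4r)$. Call a row of $U$ \emph{flat} if all its entries are smaller than $b$.

\textbf{Step 2: at most one flat row.}
Let $R=\{(i,j):0<U_{ij}<b\}$. A row that is not flat has at most $d_i-1$ entries in $R$, so \eqref{eq:sparse} gives $|R|\le r$. Put $\tau=2/r=\frac89b$ and
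\[
\rho=\min\Big(\{\tau\}\cup\Big\{\frac{U_{ij}m_j}{g_j}:(i,j)\in R,\ X_{ij}=1\Big\}\Big).
\]
Entries in $R$ satisfy (A), and all other positive entries satisfy (B). Moreover,
\[
\rho\ge\tau-\sum_{(i,j)\in R}X_{ij}\Big(\tau-\frac{U_{ij}m_j}{g_j}\Big)_+.
\]
By \eqref{eq:deficit}, $\E\rho\ge\tau-r\tau^2/4=1/r$.

\textbf{Step 3: at least two flat rows.}
Put $\tau=\frac34b$ and
\[
T=\min\{U_{ij}:X_{ij}=1\},\qquad\rho=\frac89\min\{T,\tau\}.
\]
Every positive entry satisfies (B), and $\rho\le3/(2r)$.

Let $i_1$ be a row whose largest entry is as small as possible. It is flat. Let $i_2$ be another flat row. Form $R$ from the positive entries of $U$ by deleting one largest entry from every row other than $i_1$ and $i_2$. By \eqref{eq:sparse}, $|R|\le r+1$. Every deleted entry is at least as large as the entry selected in row $i_1$. The minimum defining $T$ is therefore attained in $R$, and
\begin{equation}
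\label{eq:min-bound}
\E\min\{T,\tau\}\ge\tau-\sum_{(i,j)\in R}U_{ij}(\tau-U_{ij})_+.
\end{equation}
Each summand is at most $\tau^2/4\le b^2/4$. For $0\le u\le b$ we have the stronger bound
\[
u(\tau-u)_+\le\frac{b^2}{4}-\frac{bu}{4},
\]
because the right side is nonnegative and exceeds $u(\tau-u)$ by $(u-b/2)^2$. Apply it to rows $i_1$ and $i_2$, whose entries sum to $2$. Since $(r+1)b\le3$ for $r\ge3$, \eqref{eq:min-bound} gives
\[
\E\min\{T,\tau\}\ge\frac{3b}{4}-\frac{(r+1)b^2}{4}+\frac b2\ge\frac b2.
\]
Thus $\E\rho\ge4b/9=1/r$.

\textbf{Step 4: ranks one and two.}
If $r=1$, or if $r=2$ and $g$ is integral, sparse factors are already $0/1$, and we take $\rho=1$. Otherwise $r=2$ and $g_1=p+t$, with $p$ an integer and $0<t<1$. Each factor then has $p$ rows $(1,0)$ and exactly one fractional row, which equals $(t,1-t)$. The rounding sends both fractional rows to component~1 with probability $t$, and both to component~2 otherwise. Set $\rho=t$ in the first outcome and $\rho=1-t$ in the second. Then $\E\rho=t^2+(1-t)^2\ge1/2$.

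Compare the contributions of component~1 to $\E[\rho H]$ and to $W$, on the support of that component. At an entry involving a fractional index, the former is $t^2/(p+1)$ and the latter is at least $t^2/(p+t)$. Other entries exist only if $p\ge1$. In that case $(1-t)(p+t)\le p$, and so
\[
\frac{t^2}{p+1}+\frac{(1-t)^2}{p}\le\frac{t}{p+t}+\frac{1-t}{p+t}=\frac1{p+t},
\]
as required. Component~2 is symmetric. This proves \eqref{eq:weight}.

For $C\ge0$, we now have $\langle C,\bar H\rangle\le r\langle C,W\rangle$. Some matrix in the mixture $\bar H$ costs no more than $\bar H$, so $\gamma(r,r)\le r$.
\end{proof}

\section{Proof of the block--cost tradeoff}
\label{app:tradeoff}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
The case $r=1$ is immediate. Let $r\ge2$ and $\lambda=(r-1)/(2s+2)$. We construct $\bar H\in\conv\cH_{r+s}$ with $\bar H\le\frac94(1+\lambda)W$, which implies \eqref{eq:tradeoff}. This property of $W$ is preserved under mixtures, so we may assume that $U$ is sparse.

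\textbf{Step 1: detaching memberships.}
Independently \emph{keep} each positive entry $(i,j)$ with probability
\[
\pi_{ij}=\min\Big\{1,\frac{\lambda U_{ij}}{1-U_{ij}}\Big\},
\]
where $\pi_{ij}=1$ if $U_{ij}=1$, and \emph{detach} it otherwise. Let $\bar v_j=v_j/g_j$, and let $u_j'$ be the kept part of $u_j$. Replace component $j$ by a main component $(u'_j,(\ones^\top u'_j)\bar v_j)$ and one component $(U_{ij}e_i,U_{ij}\bar v_j)$ for each detached entry. The new columns sum to $u_j$ and $v_j$, and each new pair has equal masses. The enlarged pair is therefore feasible. Apply Lemma~\ref{lem:round} to it, and let $H$ be the resulting graph.

\textbf{Step 2: the entrywise bound.}
Condition on the choices in Step 1. If $(i,j)$ is kept, the main component contributes at most $\frac98(\bar v_j)_l$ to the mean of $H_{il}$, by \eqref{eq:nine}. If $(i,j)$ is detached, the main component contributes nothing to row $i$, and the new component contributes at most $U_{ij}(\bar v_j)_l$, by \eqref{eq:means}. Now
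\begin{align*}
\tfrac98\pi_{ij}+(1-\pi_{ij})U_{ij}
&\le\tfrac98\big[U_{ij}+\pi_{ij}(1-U_{ij})\big]\\
&\le\tfrac98(1+\lambda)U_{ij}.
\end{align*}
Summing over $j$ gives $\E H\le\frac98(1+\lambda)W$.

\textbf{Step 3: the number of blocks.}
Let $Z$ be the total rounded mass of the detached components. Then $H$ has at most $r+Z$ blocks. Applying $x(1-\lambda x)_+\le1/(4\lambda)$ with $x=U_{ij}/(1-U_{ij})$ shows that
\[
U_{ij}(1-\pi_{ij})\le\frac{1-U_{ij}}{4\lambda},
\]
and this also holds when $U_{ij}=1$. Over the positive entries of row $i$, the numbers $1-U_{ij}$ sum to $d_i-1$. Hence
\[
\E Z\le\frac{r-1}{4\lambda}=\frac{s+1}{2}.
\]
Markov's inequality gives $\Pr(Z\le s)\ge1/2$. Therefore $\bar H=\E[H\mid Z\le s]$ lies in $\conv\cH_{r+s}$ and satisfies $\bar H\le2\,\E H\le\frac94(1+\lambda)W$.
\end{proof}

\section{Proof of the additive error bounds}
\label{app:additive}
\begin{proof}[Proof of Proposition~\ref{prop:additive}]
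\textbf{Upper bound.}
Sparsification preserves the masses and the mean graph, so assume that $U$ is sparse. Nonzero masses remain at least $N$ during rounding. In one step, a component changes from $(u,v,g)$ to $(u+\xi p,v+\xi q,g+\xi\delta)$. Expectations in the next two paragraphs are conditional on the current state.

If its middle arc lies on the cycle, then $(p,q,\delta)=(e_i,e_l,1)$ for some $i,l$, after a possible change of sign of $\xi$. The new component equals $(u-ge_i)(v-ge_l)^\top/(g+\xi)$ plus an affine function of $\xi$. Its mean change is therefore
\[
\Big(\frac ug-e_i\Big)\Big(\frac vg-e_l\Big)^{\!\top}\E\frac{\xi^2}{g+\xi}.
\]

If its middle arc is not on the cycle, then $\delta=0$, and each of $p,q$ is zero or a difference of two coordinate vectors. The mean change is $pq^\top\E\xi^2/g$. In both cases, the mean change has norm at most $(4/N)\E\|\xi p\|_2^2$.

Sum over components and steps. Martingale increments are orthogonal, so
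\[
\|\E H-W\|_1\le\frac4N\E\|X-U\|_F^2=\frac4N\sum_{i,j}U_{ij}(1-U_{ij}).
\]
Row $i$ contributes at most $1-1/d_i\le(d_i-1)/2$ to the last sum. The bound follows from \eqref{eq:sparse}.

\textbf{Lower bound.}
Use the instance of Proposition~\ref{prop:stars} with $K=2$, $G=\lfloor r/2\rfloor$, and $s=0$, but reduce the cost outside the support of $W$ to $1$. We claim that a hard matrix that leaves the support places mass at least $1/3$ outside it.

Suppose that a block of size $m$ contains $(i,l)$ with $W_{il}=0$. Match its other $m-1$ rows with its other $m-1$ columns. For a matched pair $(i',l')$, consider the entries $(i,l')$, $(i',l')$, and $(i',l)$. If $W$ is positive on all three, then $i$ and $l$ are private to different components of one star, and $i'$ or $l'$ is the center of that star. This happens for at most two matched pairs. The triples are disjoint and avoid $(i,l)$, so the block contains at least $1+(m-3)_+\ge m/3$ zeros of $W$. Each carries mass $1/m$, which proves the claim.

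Since $G/(N+1)\le1/3$, the claim and the proof of Proposition~\ref{prop:stars} show that every $H\in\cH_r$ costs at least $G/(N+1)$. All costs lie in $[0,1]$, so every $\bar H\in\conv\cH_r$ satisfies
\[
\|\bar H-W\|_1\ge\frac{G}{N+1}-\frac{G}{2N+1}\ge\frac{G}{6N}.\qedhere
\]
\end{proof}

\end{document}
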